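# Minimax Error Bounds for Bidirectional GANs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how closely a bidirectional GAN (BiGAN) can match the latent joint distribution to the data joint distribution. With data dimension $d$ and latent dimension $k$, the known bounds have order $n^{-1/(d+k)}$, where $d$ may be replaced by an intrinsic dimension. We show that the sum of the dimensions can be replaced by their maximum $D$. For $D\ge3$, an explicit minimizer of the empirical BiGAN objective has Dudley error and reconstruction error $O(\sqrt D\,n^{-1/D})$, provided the distributions are atomless with finite second moments. For $k\le d$, both the rate and the prefactor are minimax optimal. The same estimator adapts to the intrinsic dimension and to every Hölder evaluation class. At these network sizes a minimizer has to be selected, because some minimizers are inconsistent. For smaller networks and enough latent samples, we prove that every minimizer improves on the known exponent. The main tools are an ordering of the two samples that ReLU networks can compute, and a martingale that controls the resulting interpolants.

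## 1 Introduction

A generative adversarial network (GAN; Goodfellow et al., 2014) learns a generator that turns a simple reference distribution into the data distribution. A bidirectional GAN (Donahue et al., 2017; Dumoulin et al., 2017) also learns an encoder in the opposite direction. It is trained by matching two joint distributions: that of a generated point with its latent input, and that of a data point with its code.

Unidirectional GANs attain the optimal Wasserstein rate $n^{-1/d}$ and adapt to intrinsic dimension (Liang, 2021; Huang et al., 2022). Less is known in the bidirectional case. For data in $\mathbb R^d$ and codes in $\mathbb R^k$, Liu, Yang, Huang, Jiao and Wang (2021) bounded the Dudley distance between the two joint distributions by
$$C_0\sqrt d\,n^{-1/(d+k)}(\log n)^{1+1/(d+k)}.$$
Chakraborty and Bartlett (2025) obtained essentially the rate $n^{-1/(d^*+k)}$, where $d^*$ is the upper Wasserstein dimension of the data. We know of no better rate. These results leave three difficulties.

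(a) The latent dimension is added to the data dimension, so the encoder appears to cost a power of $n$.

(b) The first result assumes densities and lighter than exponential tails. The second assumes bounded support and a smooth true encoder and generator.

(c) The empirical objective can have many minimizers, and the bounds do not distinguish between them.

### 1.1 Contributions

Put $D=d\vee k$.

1. For $D\ge 3$, we construct a BiGAN solution with error $O(\sqrt D\,n^{-1/D})$ under a polynomial tail condition. The bound also holds for its reconstruction errors. It is minimax optimal when $k\le d$.
2. The same solution has error $O(n^{-1/(s\vee k)})$ for every $s>d^*$. A corresponding bound holds for every Hölder evaluation class.
3. We show that some interpolating BiGAN solutions are inconsistent.
4. With smaller networks and $n^2$ latent samples, *every* solution has error $O(n^{-1/\gamma}\log^2n)$ for an explicit $\gamma<s+k$. If $k\ge3$, then $n$ latent samples suffice for such an improvement.

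**Notation.** Throughout, $n\ge2$, $J=\lceil\log_2n\rceil$ and $\sigma(t)=t\vee0$. The Euclidean norm is $\|\cdot\|$. For a signed measure $\rho$, we write $\rho f=\int f\,d\rho$, and $\|\rho\|_{\rm var}$ is the total mass of $|\rho|$. The *level-$j$ cubes* of $\mathbb R^p$ with shift $\xi$ are the sets $2^{-j}(\mathbf a+[0,1)^p)-\xi$, $\mathbf a\in\mathbb Z^p$. The symbol $C_0$ denotes an absolute constant.

## 2 Bidirectional generative learning

### 2.1 Bidirectional GAN estimators

Let $\mu$ on $\mathbb R^d$ be the target and $\nu$ on $\mathbb R^k$ the reference. We observe independent i.i.d. samples $X_1,\dots,X_n\sim\mu$ and $Z_1,\dots,Z_m\sim\nu$, with empirical distributions $\mu_n$ and $\nu_m$. Except in Theorem 3.6, $m=n$.

For a generator $g$, an encoder $e$ and a symmetric class $\mathcal F$ of functions on $\mathbb R^{d+k}$, define
$$\mathcal R_{\mathcal F}(g,e)=\sup_{f\in\mathcal F}\Big\{\int f(g(z),z)\,d\nu(z)-\int f(x,e(x))\,d\mu(x)\Big\}.$$
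Let $\hat{\mathcal R}_{\mathcal F}$ be the same quantity with $\mu_n,\nu_m$ in place of $\mu,\nu$. Given generator, encoder and discriminator classes $\mathcal G_{NN},\mathcal E_{NN},\mathcal F_{NN}$, a *BiGAN solution* is a minimizer of
$$\hat{\mathcal R}_{\mathcal F_{NN}}(g,e)\quad\text{over }g\in\mathcal G_{NN},\ e\in\mathcal E_{NN}.\tag{2.1}$$

### 2.2 Assumptions

**Assumption 1 (No atoms).** Neither $\mu$ nor $\nu$ has an atom.

**Assumption 2 (Polynomial tail).** There are $M\ge1$ and $q>1$ such that, for all $t>0$,
$$P(\|X\|>t\sqrt D)\vee P(\|Z\|>t\sqrt D)\le(M/t)^q.$$

**Assumption 3 (Dimension $s$ at order $\beta$).** There is $A\ge1$ with the following property. For each $v\in(0,1]$, some union $S_v$ of at most $Av^{-s}$ axis-parallel cubes of side $v$ satisfies $\mu(S_v^c)\le Av^{s\beta/(s-2\beta)}$. When $s\le2\beta$, we require $\mu(S_v^c)=0$ instead.

The assumptions of Liu et al. (2021) imply Assumption 1, and Assumption 2 for every $q$. Standard Gaussians satisfy Assumption 2 with $M=1$ and $q=2$.

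For $\mu$ on $[0,1]^d$, Assumption 3 holds with $s=d$. It also holds with every $s$ above the upper Wasserstein dimension $d^*_\beta(\mu)$ of Weed and Bach (2019), by the definition of that dimension. We write $d^*=d^*_1(\mu)$. Increasing $s$ weakens the assumption.

### 2.3 Generator, encoder and discriminator classes

Let $\mathcal{NN}(W,L)$ denote the ReLU networks with at most $L$ hidden layers, each of width at most $W$. Take $\mathcal G_{NN}=\mathcal{NN}(W_2,L_2)$ and $\mathcal E_{NN}=\mathcal{NN}(W_3,L_3)$. The discriminator class may be any symmetric class.

**Condition 1.** $W_2,W_3\ge7D+1$, $\ L_2,L_3\ge6J+4$, $\ W_2^2L_2\ge256dn$ and $W_3^2L_3\ge256kn$.

The last two budgets lie in the range used by Liu et al. (2021). We add a minimum width and a logarithmic minimum depth.

**The score networks.** Let $p\in\{d,k\}$, $\xi,w\in[0,1]^p$, $\eta\in(0,1)$ and $J'=3J+2$. Define the ramp
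$$\chi(t)=2^{J'}\eta^{-1}\big[\sigma(t-\tfrac12+2^{-J'}\eta)-\sigma(t-\tfrac12)\big].$$
For $x\in\mathbb R^p$, compute coordinatewise
$$r_0=y=2^{-2J-2}(x+\xi)+\tfrac12,\qquad c_t=\chi(r_{t-1}),\qquad r_t=2\sigma(r_{t-1})-c_t,$$
and set
$$h(x)=\frac{\langle w,y\rangle}{p}+\sum_{t=1}^{J'}\sum_{l=1}^p2^{(J'-t)p+p-l}\,c_{t,l}.\tag{2.2}$$
The sum interleaves the binary digits of the coordinates of $y$, as in the ordering of Morton (1966). The first term breaks ties.

Let $h$ and $h'$ be such scores on $\mathbb R^d$ and $\mathbb R^k$. We take $\eta=1/(Dn^2)$ and draw all the vectors $\xi,w$ uniformly, independently of each other and of the samples.

**The sorted pair.** Sort the data by $h$ as $X_{(1)},\dots,X_{(n)}$, and the latent sample by $h'$ as $Z_{(1)},\dots,Z_{(n)}$. By Lemma 4.2 below, there are almost surely no ties. Put
$$T_i=h(X_{(i)}),\qquad \kappa=\tfrac12\min_{i<n}(T_{i+1}-T_i).$$
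Let $\Gamma:\mathbb R\to\mathbb R^k$ be the continuous map that moves linearly from $Z_{(i)}$ to $Z_{(i+1)}$ on $[T_i,T_i+\kappa]$ for each $i<n$, and is locally constant elsewhere. Set $\hat e=\Gamma\circ h$, and define $\hat g$ by exchanging the roles of the two samples. We call $(\hat g,\hat e)$ the *sorted pair*. Its construction does not use $M$, $q$, $s$ or $\beta$.

## 3 Non-asymptotic error bounds

Let $\mathcal F^1$ be the class of 1-Lipschitz functions on $\mathbb R^{d+k}$ bounded by $B$. Then $\mathcal R_{\mathcal F^1}$ is the Dudley distance studied by Liu et al. (2021). We also consider the reconstruction error
$$\mathcal R_{\rm rec}(g,e)=\int B\wedge\|g(e(x))-x\|\,d\mu(x)+\int B\wedge\|e(g(z))-z\|\,d\nu(z).$$

Theorems 3.1, 3.2 and 3.3 treat bounded support, unbounded support and low intrinsic dimension, in that order.

**Theorem 3.1.** *Under Assumption 1 and Condition 1, the sorted pair is almost surely a BiGAN solution. If moreover $D\ge3$, and $\mu,\nu$ are supported in $[-M,M]^d$ and $[-M,M]^k$ with $M\ge1$, then*
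$$\mathbb E\mathcal R_{\mathcal F^1}(\hat g,\hat e)+\mathbb E\mathcal R_{\rm rec}(\hat g,\hat e)\le C_0M(B+\sqrt D)\,n^{-1/D}.$$

The two networks take values in the convex hulls of the samples. The choice $B=M\sqrt{d+k}$ therefore gives a bound in the 1-Wasserstein distance.

**Theorem 3.2.** *Let Assumptions 1 and 2 and Condition 1 hold. If $D\ge3$ and $\theta:=q(1-1/D)-1>0$, the sorted pair satisfies*
$$\mathbb E\mathcal R_{\mathcal F^1}(\hat g,\hat e)+\mathbb E\mathcal R_{\rm rec}(\hat g,\hat e)\le C_0(1+\theta^{-1})(1+B)M\sqrt D\,n^{-1/D}.$$
*If $D\le2$ and $q>D$, the left side is at most $Cn^{-1/2}(\log n)^{D-1}$, where $C$ depends on $q,M,B$.*

For $q=2$ and $D\ge3$ we have $\theta\ge1/3$. Thus second moments suffice, and no dependence on $D$ is hidden in $\theta$.

For $\beta>0$, put $\ell=\lceil\beta\rceil-1$. Let $\mathcal H^\beta$ consist of the functions on $\mathbb R^{d+k}$ whose partial derivatives of orders $0,\dots,\ell$ are bounded by 1, and whose derivatives of order $\ell$ are $(\beta-\ell)$-Hölder with constant 1.

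**Theorem 3.3.** *Let $\mu,\nu$ be supported in the unit cubes, and let Assumptions 1 and 3 and Condition 1 hold. With $a=s\vee k$, the sorted pair satisfies*
$$\mathbb E\mathcal R_{\mathcal H^\beta}(\hat g,\hat e)\le C\begin{cases}n^{-\beta/a},&a>2\beta,\\ n^{-1/2}\log n,&a=2\beta,\\ n^{-1/2},&a<2\beta,\end{cases}$$
*where $C$ depends on $d,k,s,\beta,A$.*

The next result shows that Theorems 3.1 and 3.2 are sharp in $n$ and $d$ when $k\le d$ and $d\ge3$. It also shows that Theorem 3.3 is sharp for integers $s>2\beta$ with $k\le s\le d$.

**Theorem 3.4.** *Fix $\nu$. Let $(g,e)$ be any pair of measurable maps computed from $X_1,\dots,X_n$ and independent randomness.*

*(i) For some absolutely continuous $\mu$ on $[0,1]^d$,*
$$\mathbb E\mathcal R_{\mathcal F^1}(g,e)\ge\tfrac12\min\{B,\ \sqrt d\,n^{-1/d}/67\}.$$

*(ii) For each integer $1\le s\le d$, there is an atomless $\mu$ on $[0,1]^s\times\{0\}^{d-s}$ such that $\mathbb E\mathcal R_{\mathcal H^\beta}(g,e)\ge c\,n^{-\beta/s}$, where $c>0$ depends on $d,\beta$.*

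In particular, $n^{-1/(d+k)}$ is not the minimax rate of the BiGAN problem. Lower bounds for estimating a fixed distribution on $\mathbb R^{d+k}$ do not apply, because the learner chooses the coupling of $\mu$ and $\nu$.

The upper bounds above concern one particular solution. At these network sizes, such a choice is unavoidable.

**Proposition 3.5.** *Let $\mu,\nu$ be uniform on the unit cubes, let $B\ge1/4$, and assume Condition 1. There is a BiGAN solution $(g,e)$, with values in the unit cubes, such that $\mathbb E\mathcal R_{\mathcal F^1}(g,e)\ge1/108$.*

Smaller networks do admit a guarantee for all solutions. Let $\Delta$ be the Hausdorff distance between $\mathcal F_{NN}$ and $\mathcal F^1$ in the supremum norm on $[0,1]^{d+k}$. It vanishes for the Lipschitz discriminator. For network discriminators it can be made as small as desired, by keeping those networks of a large enough size that lie close to $\mathcal F^1$.

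**Theorem 3.6.** *Let $\mu,\nu$ be supported in the unit cubes. Let Assumption 1 hold, and Assumption 3 with $\beta=1$ and $s>2$. Let $m$ be a multiple of $n$, and put*
$$\gamma=\begin{cases}(s\vee k)+2,&m<n^2,\\[2pt] \max\big\{k+2,\ s+\tfrac{2k}{s+k}\big\},&m\ge n^2.\end{cases}$$
*Let $\mathcal G_{NN}$ and $\mathcal E_{NN}$ consist of all networks with values in the unit cubes, of depth $3J+4$ and respective widths $\lceil C_1n^{s/(2\gamma)}\rceil$ and $\lceil C_1n^{k/(2\gamma)}\rceil$. Then every estimator $(g,e)$ that minimizes (2.1) up to $\varepsilon_{\rm opt}$ satisfies*
$$\mathbb E\mathcal R_{\mathcal F^1}(g,e)\le Cn^{-1/\gamma}\log^2n+4\Delta+\varepsilon_{\rm opt},$$
*for suitable constants $C_1,C$ depending on $d,k,s,A,B$.*

When $m\ge n^2$ we always have $\gamma<s+k$, and if $k\le s-2$ we even have $\gamma<s+1$. When $m=n$ we have $\gamma<s+k$ for all $k\ge3$.

## 4 Approximation and stochastic errors

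In Lemmas 4.1, 4.3 and 4.4, the score networks are held fixed and are such that $h(X)$ and $h'(Z)$ have no atoms. Lemma 4.2 shows that this is almost surely the case.

### 4.1 Decomposition of the estimation error

We compare each joint distribution with the sorted empirical coupling
$$\pi_n=\frac1n\sum_{i=1}^n\delta_{(X_{(i)},Z_{(i)})}.$$
Put $T_0=-\infty$ and $C_i=\{x:T_{i-1}<h(x)\le T_i\}$ for $1\le i\le n$. The *step encoder* $e_0$ equals $Z_{(i)}$ on $C_i$, and $Z_{(n)}$ where $h>T_n$. With $\bar F(x)=\mu\{x':h(x')>h(x)\}$, define
$$\lambda_i(dx)=\frac{n-i+1}{\bar F(x)}\mathbf 1_{C_i}(x)\,\mu(dx),\qquad\Lambda=\frac1n\sum_{i=1}^n\lambda_i,$$
$$\zeta=\frac1n\sum_{i=1}^n(\delta_{X_{(i)}}-\lambda_i)\otimes\delta_{Z_{(i)}}.\tag{4.1}$$

For a symmetric class $\mathcal F$ bounded by $B$, there are three errors on the data side:

- the network approximation error $\mathcal E_1=2B\,\mu(\hat e\ne e_0)$;
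- the reweighting error $\mathcal E_2=B\|\Lambda-\mu\|_{\rm var}$;
- the martingale error $\mathcal E_3=\sup_{f\in\mathcal F}|\zeta f|$.

Let $\mathcal E_1',\mathcal E_2',\mathcal E_3'$ be their counterparts on the latent side.

**Lemma 4.1.** $\mathcal R_{\mathcal F}(\hat g,\hat e)\le\sum_{i=1}^3(\mathcal E_i+\mathcal E_i')$.

*Proof.* Apply the triangle inequality along
$$(I,\hat e)_\#\mu,\quad(I,e_0)_\#\mu,\quad(I,e_0)_\#\Lambda,\quad\pi_n,$$
where $I$ is the identity. Since $\zeta=\pi_n-(I,e_0)_\#\Lambda$, the three steps cost at most $\mathcal E_1,\mathcal E_2,\mathcal E_3$. The corresponding chain from $(\hat g,I)_\#\nu$ also ends at $\pi_n$. ∎

### 4.2 Approximation errors

#### 4.2.1 The score networks

Let $G$ be the set of $x$ such that $\|x\|_\infty\le n^2$ and every $2^J(x_l+\xi_l)$ has fractional part at most $1-\eta$. Define $G'$ in the same way for $h'$.

**Lemma 4.2.**

*(i) The score (2.2) belongs to $\mathcal{NN}(3p+2,J')$.*

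*(ii) For $0\le j\le J$, the sets $h(P\cap G)$, where $P$ ranges over the level-$j$ cubes with shift $\xi$, lie in disjoint intervals.*

*(iii) For uniform $\xi$, $\mathbb E\mu(G^c)\le P(\|X\|_\infty>n^2)+p\eta$.*

*(iv) If $\mu$ is atomless, so is the law of $h(X)$ for almost every $(\xi,w)$.*

*Proof.* (i) Layer $t$ uses $p$ neurons for $\sigma(r_{t-1})$ and $2p$ neurons for $c_t$. Two more carry the positive and negative parts of the running sum.

(ii) On $G$ we have $y\in[0,1)^p$. The ramp $\chi$ equals $\mathbf 1_{[1/2,\infty)}$ outside $(\frac12-2^{-J'}\eta,\frac12)$. Suppose the fractional part of $2^{t-1}y_l$ lay in this interval for some $t\le J'$. Then
$$2^{J'}y_l=2^J(x_l+\xi_l)+2^{J'-1}$$
would have fractional part above $1-\eta$, which is impossible on $G$. By induction, $c_{t,l}$ is the $t$-th binary digit of $y_l$.

Since $0\le\langle w,y\rangle/p<1$, the integer part of $h$ lists these digits in interleaved order. A level-$j$ cube corresponds to fixing the leading $(2J+2+j)p$ of them. This proves (ii).

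(iii) For fixed $x$, each fractional part in the definition of $G$ is uniform.

(iv) For $x\ne x'$, the difference $h(x)-h(x')$ is a nonconstant affine function of $w$. By Fubini's theorem, for almost every $(\xi,w)$, two independent draws from $\mu$ have equal scores with probability zero. ∎

#### 4.2.2 The generator and encoder approximation error $\mathcal E_1$

We use Lemma 3.1 of Yang, Li and Wang (2022). It states that, for $W\ge7p+1$ and $L\ge2$, the class $\mathcal{NN}(W,L)$ contains every continuous piecewise linear map $\mathbb R\to\mathbb R^p$ that is constant on its two unbounded pieces and has at most
$$(W-p-1)\Big\lfloor\frac{W-p-1}{6p}\Big\rfloor\Big\lfloor\frac L2\Big\rfloor+2$$
breakpoints. We have $W-p-1\ge3W/4$ and $\lfloor L/2\rfloor\ge L/3$, and $\lfloor t\rfloor\ge t/2$ for $t\ge1$. The permitted number of breakpoints is therefore at least
$$W^2L/(64p).\tag{4.2}$$

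**Lemma 4.3.** *Under Condition 1, the sorted pair is almost surely a BiGAN solution. Moreover, $\mathbb E\mu(\hat e\ne e_0)\le1/(n+1)$.*

*Proof.* The score leaves $L_3-J'\ge L_3/2$ layers. By (4.2), these can represent $W_3^2L_3/(128k)\ge2n$ breakpoints, and $\Gamma$ has at most $2n-2$. Hence $\hat e\in\mathcal E_{NN}$, and likewise $\hat g\in\mathcal G_{NN}$.

Since $\hat e(X_{(i)})=Z_{(i)}$ and $\hat g(Z_{(i)})=X_{(i)}$, both empirical joint distributions equal $\pi_n$. The objective (2.1) is therefore zero, which is its minimum.

Let $X\sim\mu$ be a fresh point. If $\hat e(X)\ne e_0(X)$, then $h(X)\in(T_i,T_i+\kappa)$ for some $i<n$. Among the gaps between the $n+1$ scores, the one just below $h(X)$ is then strictly the smallest. At most one of the $n+1$ points has this property, so exchangeability gives the bound. ∎

### 4.3 Stochastic errors

The density of $\Lambda$ with respect to $\mu$ at $x$ is $\mu_n\{h\ge h(x)\}/\bar F(x)$. It has mean 1 and variance at most $1/(n\bar F(x))$. Since $\bar F(X)$ is uniform,
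$$\mathbb E\mathcal E_2\le B\int_0^1(nt)^{-1/2}\,dt=2B/\sqrt n.\tag{4.3}$$

To bound $\mathcal E_3$, put $\omega_N(t)=\min\{t,\sqrt{t/N}\}$ for real $N>0$, and
$$\psi_j(\rho;N)=\sup_\xi\sum_P\omega_N(\rho(P)),\qquad\Psi_\beta(\rho)=\sum_{j=0}^J2^{-j\beta}\psi_j(\rho;n).$$
Here $P$ ranges over the level-$j$ cubes with shift $\xi$. The quantity $\Psi_1(\rho)$ is a version of the usual dyadic bound on the distance between $\rho$ and its empirical distribution.

The function $\omega_N$ is increasing, concave and subadditive, and $n^{-1/2}\le\psi_j(\rho;n)\le1$. By the Cauchy–Schwarz inequality,
$$\sum_{i=1}^K\omega_N(t_i)\le\omega_{N/K}\Big(\sum_{i=1}^Kt_i\Big).\tag{4.4}$$

The next lemma is the source of the improvement. As the rank increases, the sorted pairs never return to a data cube or a latent cube that they have left. The number of product cubes they visit is thus at most the *sum* of the two numbers of cubes. The lemma shows that the fluctuations add in the same way, although $e_0$ depends on the sample.

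**Lemma 4.4.** *Suppose $\mu(G)=\nu(G')=1$. Fix $j\le J$, and let $P$ and $Q$ range over the level-$j$ cubes associated with $h$ and $h'$. For any deterministic measurable functions with $|\varphi_{P,Q}|\le\mathbf 1_{P\times Q}$,*
$$\mathbb E\sum_{P,Q}|\zeta\varphi_{P,Q}|\le2\psi_j(\mu;n)+2\psi_j(\nu;n).$$

Summing over the levels gives a bound that involves only the two marginals.

**Theorem 4.5.** *Let Assumption 1 and Condition 1 hold, and put*
$$t_n=n^{-1}+nP(\|X\|_\infty>n^2)+nP(\|Z\|_\infty>n^2).$$
*The sorted pair satisfies*
$$\mathbb E\mathcal R_{\mathcal F^1}+\mathbb E\mathcal R_{\rm rec}\le C_0(B+\sqrt D)\{\Psi_1(\mu)+\Psi_1(\nu)\}+C_0Bt_n,$$
$$\mathbb E\mathcal R_{\mathcal H^\beta}\le C_{D,\beta}\{\Psi_\beta(\mu)+\Psi_\beta(\nu)+n^{-\beta}+t_n\}.$$

## 5 Related work

The closest results are those of Liu et al. (2021) and Chakraborty and Bartlett (2025). We use the objective, the loss and the network budgets of the first paper, and the notion of intrinsic dimension used in the second.

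Liu et al. state their theorems for properly chosen parameters. They handle the dependence of the fitted networks on the sample by a ghost-sample replacement. Proposition 3.5 shows that such a step cannot be valid for an arbitrary interpolating minimizer, and we do not use it. Donahue et al. (2017) proved that an exact population optimum consists of mutually inverse maps. Our reconstruction bound is a finite-sample counterpart for the sorted pair.

Coupling two samples by sorting them along a space-filling curve appears in Bernton et al. (2019). Li et al. (2022) studied the resulting transport cost and obtained the rate $n^{-1/(2d)}$ for a modified empirical version of order one. Both papers compare distributions on the same space. Space-filling ReLU generators appear in Bailey and Telgarsky (2018), and digit extraction by networks in Bartlett, Maiorov and Meir (1998). Generators made of plateaus and short ramps were used by Yang et al. (2022) and Liu et al. (2021).

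Our dyadic estimates follow Dudley (1969), Fournier and Guillin (2015) and Weed and Bach (2019). Kloeckner (2018) treats smoother evaluation classes. The measure $\Lambda$ is the normalized compensator of a counting process, familiar from survival analysis (Aalen, 1978). What is new is its use with a sorted coupling in Lemma 4.4.

Theorem 3.4 is a standard hypercube argument on the data marginal, and its exponents are known for distribution estimation (Liang, 2021). The finite family of test functions in the proof of Theorem 3.6 adapts an idea of Yatracos (1985).

## 6 Conclusion

A bidirectional GAN can match its two joint distributions at the rate determined by the larger of the data and latent dimensions. When the latent dimension is the smaller one, learning an encoder leaves the minimax rate of the unidirectional problem unchanged.

The sharp bounds concern an explicit minimizer with large weights, and we do not claim that gradient-based training finds it. We have not shown that the exponent in Theorem 3.6 is optimal. We also leave open the minimax rate when $\nu$ is known exactly and $k$ exceeds the dimension of the data.

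## References

- Aalen, O. (1978). Nonparametric inference for a family of counting processes. *Ann. Statist.* 6.
- Bailey, B. and Telgarsky, M. (2018). Size-noise tradeoffs in generative networks. *NeurIPS*.
- Bartlett, P., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR* 20.
- Bartlett, P., Maiorov, V. and Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Comput.* 10.
- Bernton, E., Jacob, P., Gerber, M. and Robert, C. (2019). Approximate Bayesian computation with the Wasserstein distance. *JRSS B* 81.
- Chakraborty, S. and Bartlett, P. (2025). On the statistical properties of generative adversarial models for low intrinsic data dimension. *JMLR* 26(111).
- Donahue, J., Krähenbühl, P. and Darrell, T. (2017). Adversarial feature learning. *ICLR*.
- Dudley, R. (1969). The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.* 40.
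- Dumoulin, V. et al. (2017). Adversarially learned inference. *ICLR*.
- Fournier, N. and Guillin, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields* 162.
- Goodfellow, I. et al. (2014). Generative adversarial nets. *NeurIPS*.
- Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69.
- Huang, J., Jiao, Y., Li, Z., Liu, S., Wang, Y. and Yang, Y. (2022). An error analysis of generative adversarial networks for learning distributions. *JMLR* 23.
- Kloeckner, B. (2018). Empirical measures: regularity is a counter-curse to dimensionality. arXiv:1802.04038.
- Li, T., Meng, C., Xu, H. and Yu, J. (2022). Hilbert curve projection distance for distribution comparison. arXiv:2205.15059.
- Liang, T. (2021). How well generative adversarial networks learn distributions. *JMLR* 22.
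- Liu, S., Yang, Y., Huang, J., Jiao, Y. and Wang, Y. (2021). Non-asymptotic error bounds for bidirectional GANs. *NeurIPS*; arXiv:2110.12319.
- Morton, G. (1966). *A computer oriented geodetic data base and a new technique in file sequencing.* IBM technical report.
- Weed, J. and Bach, F. (2019). Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli* 25.
- Yang, Y., Li, Z. and Wang, Y. (2022). On the capacity of deep generative networks for approximating distributions. *Neural Networks* 145.
- Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.

## Appendix

We prove Lemma 4.4 and Theorem 4.5, and then the results of Section 3.

### A Proof of Lemma 4.4

**Step 1: a martingale.** Let $\mathcal A_i$ be generated by the latent sample and $X_{(1)},\dots,X_{(i)}$. Fix $i$, and put $r=n-i+1$ and $b=\mu\{h>T_{i-1}\}$.

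Given $\mathcal A_{i-1}$, the remaining $r$ data points form an ordered i.i.d. sample from $\mu$ conditioned on $h>T_{i-1}$. Thus, on $\{h>T_{i-1}\}$, the conditional $\mu$-density of $X_{(i)}$ is $r\bar F^{r-1}/b^r$, and
$$P(x\in C_i\mid\mathcal A_{i-1})=(\bar F(x)/b)^r.$$
It follows that
$$\mathbb E[\lambda_i\varphi\mid\mathcal A_{i-1}]=\mathbb E[\varphi(X_{(i)})\mid\mathcal A_{i-1}]\tag{A.1}$$
for every $\mathcal A_{i-1}$-measurable random function $\varphi$ that is nonnegative or has $\mathbb E|\varphi(X_{(i)})|<\infty$.

Let $\varphi_i$ be $\mathcal A_{i-1}$-measurable with $|\varphi_i|\le1$, and put $Y_i=\varphi_i(X_{(i)})-\lambda_i\varphi_i$. By (A.1), the $Y_i$ are martingale differences. Writing $\mathbb E_0=\mathbb E[\cdot\mid\mathcal A_0]$, we also have $\mathbb E_0|Y_i|\le2\mathbb E_0|\varphi_i(X_{(i)})|$.

To compute the variance, define
$$\Phi(x')=\int_{T_{i-1}<h(x)<h(x')}\varphi_i(x)\frac r{\bar F(x)}\,d\mu(x).$$
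The scores have no atoms, so $(\lambda_i\varphi_i)^2=2\lambda_i(\varphi_i\Phi)$ and $\Phi(X_{(i)})=\lambda_i\varphi_i$. Hence (A.1) gives
$$\mathbb E_0(\lambda_i\varphi_i)^2=2\mathbb E_0[\varphi_i(X_{(i)})\,\lambda_i\varphi_i].$$
Integrability follows by first doing the calculation for $|\varphi_i|$, where the right side is at most 2. Expanding the square yields $\mathbb E_0Y_i^2=\mathbb E_0\varphi_i(X_{(i)})^2$.

The first-moment bound and the orthogonality of the $Y_i$ now give
$$\mathbb E_0\Big|\frac1n\sum_iY_i\Big|\le2\,\omega_n\Big(\frac1n\sum_i\mathbb E_0|\varphi_i(X_{(i)})|\Big).\tag{A.2}$$

**Step 2: the visited product cubes.** We restrict all sets to $G$ and $G'$. By Lemma 4.2(ii), the cubes are linearly ordered by their scores.

Let $Q_i$ be the cube containing $Z_{(i)}$. For an occupied cube $Q$, the indices with $Q_i=Q$ form a block. Denote its first index by $i_Q$ and its length by $n_Q$. Let $i_P$ be one plus the number of data points in cubes preceding $P$.

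By (4.1), $\zeta$ charges $P\times Q$ only if there are $i$ and $x$ with $x\in C_i\cap P$ and $Q_i=Q$. In that case $i_P\le i$ and $i_Q\le i$, and there are two possibilities.

- If $i_Q\le i_P$, then $Q=Q_{i_P}$.
- If $i_Q>i_P$, then $X_{(i_Q-1)}$ has rank at least $i_P$, so its cube does not precede $P$. Its score is below $h(x)$, so its cube does not follow $P$. Thus $P$ is the cube $P_Q$ that contains $X_{(i_Q-1)}$.

Consequently,
$$\sum_{P,Q}|\zeta\varphi_{P,Q}|\le\sum_{P:\,i_P\le n}|\zeta\varphi_{P,Q_{i_P}}|+\sum_{Q\text{ occupied},\ i_Q\ge2}|\zeta\varphi_{P_Q,Q}|.\tag{A.3}$$

**Step 3: each term is a martingale sum.** For a term of the second sum, take $\varphi_i=\varphi_{P_Q,Q}(\cdot,Z_{(i)})$ if $Q_i=Q$, and $\varphi_i=0$ otherwise. This is $\mathcal A_{i-1}$-measurable because $Q_i=Q$ implies $i_Q-1\le i-1$.

By (A.2), the term has conditional expectation at most $2\omega_n(n_Q/n)$. By concavity, its expectation is at most $2\omega_n(\nu(Q))$.

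For the first sum, fix $P$. Let $\iota(i)$ be one plus the number of points among $X_{(1)},\dots,X_{(i-1)}$ that lie in cubes preceding $P$. Take
$$\varphi_i=\varphi_{P,Q_{\iota(i)}}(\cdot,Z_{(i)}),$$
which is $\mathcal A_{i-1}$-measurable. If $C_i$ meets $P$, then $\iota(i)=i_P$. If it does not, then $Y_i=0$, and the $i$-th summand of (4.1) does not charge $P\times\mathbb R^k$.

Therefore $n^{-1}\sum_iY_i$ equals $\zeta\varphi_{P,Q_{i_P}}$ when $i_P\le n$, and is zero otherwise. Since $\sum_i|\varphi_i(X_{(i)})|\le n\mu_n(P)$, inequality (A.2) bounds the expectation of this term by $2\omega_n(\mu(P))$. Summing in (A.3) proves the lemma. ∎

### B Combination of the error terms: proof of Theorem 4.5

We first fix the scores and assume $\mu(G)=\nu(G')=1$. Write $\psi_j=\psi_j(\mu;n)+\psi_j(\nu;n)$. By (A.1), $\mathbb E\|\zeta\|_{\rm var}\le2$.

**Lipschitz functions.** For $f\in\mathcal F^1$, let $f_j$ take on each level-$j$ product cube the value of $f$ at its center. Then $|f_0|\le B$, and both $|f_j-f_{j-1}|$ and $|f-f_j|$ are at most $\sqrt D\,2^{-j}$. Write
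$$f=f_0+\sum_{j=1}^J(f_j-f_{j-1})+(f-f_J).\tag{B.1}$$
Lemma 4.4, applied to indicators, gives
$$\mathbb E\mathcal E_3\le2B\psi_0+2\sqrt D\sum_{j=1}^J2^{-j}\psi_j+2\sqrt D/n.$$

**Hölder functions.** For $f\in\mathcal H^\beta$, take $B=1$. On each level-$j$ product cube, let $f_j$ be the Taylor polynomial of degree $\ell$ at its center $c$. Put $f_{-1}=0$.

Taylor's theorem gives $|f-f_j|\le C2^{-j\beta}$, and hence $|f_j-f_{j-1}|\le C2^{-j\beta}$, with $C$ depending on $D,\beta$. On each cube, $f_j-f_{j-1}$ is a combination of the monomials $(2^j(y-c))^\alpha$, $|\alpha|\le\ell$, which are bounded by 1 there. By equivalence of norms on polynomials of degree $\ell$, its coefficients are at most $C2^{-j\beta}$ in absolute value.

Applying Lemma 4.4 for each $\alpha$ gives
$$\mathbb E\mathcal E_3\le C\sum_{j=0}^J2^{-j\beta}\psi_j+Cn^{-\beta}.$$

In both cases, Lemma 4.3 and (4.3) give $\mathbb E(\mathcal E_1+\mathcal E_2)\le4B/\sqrt n\le4B\psi_0$. The latent side is symmetric, so Lemma 4.1 yields the required bounds.

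**Reconstruction.** Let $X\sim\mu$ be fresh, and suppose $\hat e(X)=e_0(X)$. If $X\in C_i$, its reconstruction is $X_{(i)}$, its successor in score.

By Lemma 4.2(ii), $X$ therefore shares its level-$j$ cube with its reconstruction, unless it has the highest score among those of the $n+1$ points that lie in that cube. By exchangeability, this exception has probability at most
$$\sum_P\min\{\mu(P),(n+1)^{-1}\}\le\psi_j.$$
Splitting according to the first level at which the two points separate, we obtain
$$\mathbb E\big[B\wedge\|\hat g(\hat e(X))-X\|\big]\le\frac B{n+1}+B\psi_0+\sqrt D\sum_{j=1}^J2^{1-j}\psi_j+\frac{\sqrt D}n.$$
The latent side is again symmetric.

**Removing the restriction.** For general $\mu,\nu$, put $\tau=\mu(G^c)+\nu(G'^c)$. Each risk is at most $2B$, and hence at most $4B\tau$ when $\tau>1/2$.

Suppose $\tau\le1/2$, and let $\mu',\nu'$ be the distributions conditioned on $G,G'$. With probability at least $1-n\tau$, all observations lie in these sets. Given this event, they are independent samples from $\mu'$ and $\nu'$.

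Replacing $\mu,\nu$ by $\mu',\nu'$ changes each risk by at most $2B\tau$. Also $\mu'\le2\mu$, so $\Psi_\beta(\mu')\le2\Psi_\beta(\mu)$, and likewise for $\nu'$. The preceding bounds thus hold with doubled constants and an extra term $2B(n+1)\tau$ for each risk.

Finally, average over the scores. Lemma 4.2(iii) gives $n\mathbb E\tau\le2t_n$, which completes the proof. ∎

### C Proofs of Theorems 3.1–3.3

The sorted pair is a BiGAN solution by Lemmas 4.2 and 4.3. It remains to estimate the terms in Theorem 4.5. For $\alpha>\beta>0$ and $u>0$, splitting the sum at $2^ju=1$ gives
$$\sum_{j\in\mathbb Z}2^{-j\beta}\min\{1,(2^ju)^\alpha\}\le C_{\alpha,\beta}\,u^\beta.\tag{C.1}$$

**Theorems 3.1 and 3.2.** Let $\rho$ be $\mu$ or $\nu$. For $R\ge1$, a level-$j$ cube of $\mathbb R^D$ that meets the centered ball of radius $R\sqrt D$ lies in the ball of radius $2R\sqrt D$. The unit ball has volume at most $(2\pi e/D)^{D/2}$. Hence there are at most $(9R2^j)^D$ such cubes. Embedding into $\mathbb R^D$ gives the same bound in lower dimensions.

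Let $p_0$ be the $\rho$-mass of the ball of radius $M\sqrt D$. For $l\ge1$, let $p_l\le2^{-(l-1)q}$ be the mass of the shell between the radii $2^{l-1}M\sqrt D$ and $2^lM\sqrt D$. By subadditivity and (4.4),
$$\psi_j(\rho;n)\le\sum_{l:\,p_l>0}p_l\min\{1,(2^ju_l)^{D/2}\},\qquad u_l=9M2^l(np_l)^{-1/D}.\tag{C.2}$$

For $D\ge3$, we may lower the exponent $D/2$ to $3/2$. Then (C.1) gives
$$\Psi_1(\rho)\le C_0Mn^{-1/D}\sum_{l\ge0}2^lp_l^{1-1/D}.$$
In Theorem 3.1, only $l=0$ contributes, and Markov's inequality gives $t_n\le3M/n$. In Theorem 3.2, the last sum is at most
$$1+2\sum_{l\ge0}2^{-l\theta}\le C_0(1+\theta^{-1}),$$
and $t_n\le3M\sqrt D/n$.

For $D\le2$ and $q>D$, (C.2) gives $\psi_j(\rho;n)\le C2^{jD/2}n^{-1/2}$. Summing over $j\le J$ proves the remaining assertion. ∎

**Theorem 3.3.** Put $u=2^{-j}$. For $v\le u$, the set $S_v$ meets at most $2^DAv^{-s}$ level-$j$ cubes. Thus
$$\psi_j(\mu;N)\le(2^DAv^{-s}/N)^{1/2}+\mu(S_v^c).$$
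If $s>2\beta$, choose $v=u\wedge N^{-(s-2\beta)/s^2}$. Together with $\psi_j\le1$, this gives
$$\psi_j(\mu;N)\le C\min\{1,u^{-s/2}N^{-1/2}\}+CN^{-\beta/s}\qquad(N>0).\tag{C.3}$$
Then (C.1) yields $\Psi_\beta(\mu)\le Cn^{-\beta/s}$. If $s\le2\beta$, choose $v=u$, which gives
$$\Psi_\beta(\mu)\le Cn^{-1/2}\sum_{j=0}^J2^{j(s/2-\beta)}.$$

Both $\mu$ and $\nu$ satisfy Assumption 3 with $a$ in place of $s$, so these estimates apply to both. Finally, $t_n=1/n$, and $n^{-\beta}$ is dominated by the claimed rate because $a\ge1$. ∎

### D Proofs of Theorem 3.4 and Proposition 3.5

**Theorem 3.4.** In part (i), put $s=d$. Let $r=\sqrt{s/(2\pi e)}\,(4n)^{-1/s}$. By volume comparison, a maximal $r$-separated subset of $[0,1]^s\times\{0\}^{d-s}$ has at least $4n$ points. Label $4n$ of them $c_{l,b}$, with $1\le l\le2n$ and $b\in\{0,1\}$.

Let $\rho_{l,b}$ be uniform on the part of this $s$-dimensional cube within distance $r/4$ of $c_{l,b}$. Draw independent fair bits $b_l$, and put $\mu=(2n)^{-1}\sum_l\rho_{l,b_l}$.

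For (i), define $\phi_{l,b}(x)=B\wedge(r/2-\|x-c_{l,b}\|)_+$. For (ii), define $\phi_{l,b}(x)=c\,r^\beta\phi((x-c_{l,b})/r)$, where $\phi\ge0$ is smooth, equals 1 on the ball of radius $1/4$, and vanishes outside the ball of radius $1/2$.

These functions are nonzero on disjoint balls. Any combination of them with coefficients in $\{-1,0,1\}$ lies in $\mathcal F^1$ in case (i), and in $\mathcal H^\beta$ in case (ii) if $c$ is small. Moreover $\rho_{l,b}\phi_{l,b}\ge H$, where $H=B\wedge(r/4)$ in case (i) and $H=cr^\beta$ in case (ii).

Let $\mathcal I$ be the set of indices $l$ whose component produced no observation. Then $|\mathcal I|\ge n$. Consider
$$f=\sum_{l\in\mathcal I}(\phi_{l,b_l}-\phi_{l,1-b_l}),$$
which satisfies $\mu f\ge H/2$. Given the data and the estimator's randomness, the bits indexed by $\mathcal I$ are still fair. Hence $(g_\#\nu)f$ has mean zero.

The risk is at least $\mu f-(g_\#\nu)f$, so its expectation is at least $H/2$ for some choice of the bits. In case (i), $r/4\ge\sqrt d\,n^{-1/d}/67$. ∎

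**Proposition 3.5.** Pair $X_i$ with $Z_i$ in the order of sampling. Let $g(z)$ interpolate the values $X_i$ linearly as a function of the first coordinate of $z$, and be constant beyond the extreme knots. Define $e$ symmetrically. Each map has at most $n$ breakpoints, so it lies in its network class. The objective (2.1) is zero.

Take $f(x,z)=\min\{(x_1-\frac12)^2,\frac14\}$. It belongs to $\mathcal F^1$ and has mean $1/12$ under $\mu$.

With probability $(n-1)/(n+1)\ge1/3$, a fresh $Z$ falls between two knots. Then $g(Z)=tX_i+(1-t)X_{i'}$, where $i\ne i'$, $t$ is uniform, and $(t,i,i')$ is independent of the data. The mean of $f$ is then
$$\mathbb E[t^2+(1-t)^2]/12=1/18.$$
Otherwise the mean is $1/12$. The expected risk is therefore at least $\frac13(\frac1{12}-\frac1{18})=\frac1{108}$. ∎

### E Proof of Theorem 3.6

Here $\lesssim$ hides constants depending on $d,k,s,A,B$, and all grids are unshifted. Write $\mathcal R=\mathcal R_{\mathcal F^1}$ and $\hat{\mathcal R}=\hat{\mathcal R}_{\mathcal F^1}$. Put
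$$a=s\vee k,\qquad t=\lceil\gamma^{-1}\log_2n\rceil\le J,\qquad\epsilon=2^{-t}\asymp n^{-1/\gamma}.$$
Both choices of $\gamma$ satisfy
$$\gamma\ge k+2,\qquad\gamma\ge a+2-\frac{2a}{s+k}\ge a,\qquad m\gtrsim\epsilon^{-a-2}.\tag{E.1}$$
Since $|\hat{\mathcal R}-\hat{\mathcal R}_{\mathcal F_{NN}}|\le2\Delta$, the estimator satisfies
$$\mathcal R(g,e)\le\inf\hat{\mathcal R}+\sup(\mathcal R-\hat{\mathcal R})+4\Delta+\varepsilon_{\rm opt},\tag{E.2}$$
where both extrema are over $\mathcal G_{NN}\times\mathcal E_{NN}$.

**Step 1: the infimum.** Given the samples, choose scores with $\xi=0$, with $\eta$ so small that all observations lie in $G$ and $G'$, and with $w$ such that there are no ties. Sort both samples. Divide the sorted latent sample into $n$ consecutive blocks of size $m/n$.

Let $x_i$ be the lower corner of the level-$t$ cube of $X_{(i)}$ if that cube meets $S_\epsilon$, and let $x_i=0$ otherwise. Let $z_i$ be the lower corner of the level-$t$ cube of the last point of block $i$. By Lemma 4.2(ii), the sequence $(x_i)$ changes value $O(\epsilon^{-s})$ times, and $(z_i)$ changes value $O(\epsilon^{-k})$ times.

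Each change needs two breakpoints. By (4.2) with $L=2$, for large $C_1$ the classes contain a generator equal to $x_i$ on block $i$, and an encoder equal to $z_i$ at $X_{(i)}$.

Couple each point of block $i$ with $X_{(i)}$. The corresponding points of $\mathbb R^{d+k}$ are within $2\sqrt D\,\epsilon$ of each other, unless $X_{(i)}\notin S_\epsilon$ or block $i$ meets several cubes. Only $O(\epsilon^{-k})$ blocks meet several cubes. Hence
$$\mathbb E\inf\hat{\mathcal R}\lesssim\epsilon+\mu(S_\epsilon^c)+\epsilon^{-k}/n\lesssim\epsilon.$$

**Step 2: reduction to finite classes.** We use two published facts.

- A ReLU architecture with $N$ parameters and $L$ layers has pseudodimension $O(NL\log N)$ (Bartlett et al., 2019).
- A $[0,1]$-valued class of pseudodimension $V$ has $u$-packing number at most $\mathrm e(V+1)(2\mathrm e/u)^V$ in $L^1$ of any probability measure (Haussler, 1995). By Dudley's entropy integral, its Rademacher complexity on $N$ points is $O(\sqrt{V/N})$.

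The coordinates of our generators and encoders thus have pseudodimensions $V_g\lesssim\epsilon^{-s}\log^3n$ and $V_e\lesssim\epsilon^{-k}\log^3n$. There are deterministic $1/n$-nets $\mathcal G_0\subset\mathcal G_{NN}$ and $\mathcal E_0\subset\mathcal E_{NN}$, for the distances $\nu\|g-g'\|_1$ and $\mu\|e-e'\|_1$, with
$$\log|\mathcal G_0|\lesssim\epsilon^{-s}\log^4n,\qquad\log|\mathcal E_0|\lesssim\epsilon^{-k}\log^4n.$$

The risk $\mathcal R$ is 1-Lipschitz in each of these distances, and $\hat{\mathcal R}$ is 1-Lipschitz in their empirical versions. By symmetrization and contraction, the expected largest gaps between the empirical and true distances are $O(\sqrt{V_g/m})$ and $O(\sqrt{V_e/n})$. By (E.1), restricting the supremum in (E.2) to $\mathcal G_0\times\mathcal E_0$ therefore costs $O(\epsilon\log^2n)$ in expectation.

For each pair in $\mathcal G_0\times\mathcal E_0$, choose $f\in\mathcal F^1$ that attains $\mathcal R$ up to $1/n$. These functions form a deterministic set $\mathcal W$ with $\log|\mathcal W|\lesssim\epsilon^{-a}\log^4n$. On the nets,
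$$\mathcal R-\hat{\mathcal R}\le\frac1n+\max_{f\in\mathcal W,\,g\in\mathcal G_0}(\nu-\nu_m)f(g(\cdot),\cdot)+\max_{e\in\mathcal E_0}U(e),$$
where $U(e)=\max_{f\in\mathcal W}(\mu_n-\mu)f(\cdot,e(\cdot))$.

By Hoeffding's maximal inequality, the first maximum has expectation $\lesssim\epsilon^{-a/2}m^{-1/2}\log^2n\lesssim\epsilon\log^2n$. By the bounded differences inequality, each $U(e)-\mathbb EU(e)$ is sub-Gaussian with variance proxy $B^2/n$. Since $\sqrt{\log|\mathcal E_0|/n}\lesssim\epsilon\log^2n$, we obtain
$$\mathbb E\max_{e\in\mathcal E_0}U(e)\le\max_{e\in\mathcal E_0}\mathbb EU(e)+O(\epsilon\log^2n).$$

**Step 3: a fixed encoder.** Fix $e\in\mathcal E_0$. The points $(X_i,e(X_i))$ are i.i.d. Denote their law by $\pi$ and their empirical distribution by $\hat\pi$.

Stop the expansion (B.1) at level $t'=\lfloor ta/(s+k)\rfloor$, and put $\delta=2^{-t'}\asymp\epsilon^{a/(s+k)}$. By (E.1),
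$$\delta^{1-(s+k)/2}n^{-1/2}\asymp\delta\,\epsilon^{-a/2}n^{-1/2}\lesssim\epsilon.\tag{E.3}$$
The remainders $f-f_{t'}$, $f\in\mathcal W$, are bounded by $\sqrt D\,\delta$. By Hoeffding's maximal inequality and (E.3), they contribute $\lesssim\delta\sqrt{\log|\mathcal W|/n}\lesssim\epsilon\log^2n$ to $\mathbb EU(e)$.

Now consider a level $j\le t'$, and put $u=2^{-j}\in[\delta,1]$. Each product cube satisfies
$$\mathbb E|(\hat\pi-\pi)(P\times Q)|\le2\omega_n(\pi(P\times Q)),$$
and at most $(2/u)^k$ cubes $Q$ meet $[0,1]^k$. By (4.4) and (C.3), the contribution of this level is at most a constant times
$$u\,\psi_j\big(\mu;n(u/2)^k\big)\lesssim u^{1-(s+k)/2}n^{-1/2}+u^{1-k/s}n^{-1/s}.$$
The first term is largest at $u=\delta$, where it is $O(\epsilon)$ by (E.3). The second is $O(\epsilon)$ because $\epsilon\le u\le1$ and $n^{-1/s}\lesssim\epsilon^{a/s}$.

There are $O(\log n)$ levels, so $\mathbb EU(e)\lesssim\epsilon\log^2n$. Substituting the three steps into (E.2) proves the theorem. ∎
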